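\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Pro}{Proposition}
\newtheorem*{Problem}{Problem formulation}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hT}{\hat\Theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\ns}{ns}
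\DeclareMathOperator{\Lev}{Lev}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Quaternionic Least Squares Preserves Controllability for Almost Every Plant in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive pole placement breaks down when the estimated model becomes uncontrollable. Real least-squares estimates can do this. We study quaternionic plants with measured state and nondegenerate proper Gaussian noise, in discrete or continuous time. Fix a controllable initial estimate and any well-posed causal input law. We prove that, for Lebesgue-almost every plant, all least-squares estimates and their limit are controllable with probability one. No excitation, stability, or modification of the estimator is required. As a consequence, in continuous time with one input and a stable target polynomial, the unmodified adaptive Ackermann controller is globally defined and stabilizing, and it converges to the gain designed for the true plant, again almost surely for almost every plant. Over the reals, the gain of the same controller can blow up in finite time at every order.
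\end{abstract}

\section{Introduction}
Quaternionic control theory has so far been largely concerned with recovering classical tools in spite of noncommutativity. Stability and controllability are understood \cite{PereiraVettori,Jiang}. Sebek obtained companion forms and an Ackermann formula without determinants \cite{SebekPole}, as well as observers \cite{SebekObs} and polynomial designs \cite{SebekPoly}. These designs assume a known plant. In applications such as quaternionic adaptive filtering \cite{TookMandic}, models are learned from data. This note asks what happens when the design formula is applied to a model that is still being learned. Here $\HH$ turns out to behave better than $\RR$.

The Ackermann formula inverts the controllability matrix, so every estimate must be controllable. To keep the gain bounded, one also wants a controllable \emph{limit}. This is the long-standing \emph{singularity problem} of indirect adaptive control. The Bayesian analysis of Sternby, Rootz\'en, and Kumar \cite{Sternby,RootzenSternby,Kumar} shows that least-squares estimates converge for almost every plant, whatever the input. It does not show that the limit is controllable, and Campi showed that over $\RR$ it need not be \cite{Campi}. The established remedies change the algorithm: they add excitation \cite{Polderman}, correct or penalize the estimate \cite{LozanoZhao,PrandiniCampi}, or regularize it at random \cite{Guo,DuncanGuo,LiuZhao}. Recent work on the unmodified real algorithm treats a particular feedback law, the self-tuning regulator \cite{LiuSTR}.

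The main contribution is that, over $\HH$, \emph{least squares itself preserves controllability} (Theorem~\ref{ThMain}). The result holds for proper Gaussian noise, a controllable initial estimate, and almost every plant. It allows any order, any number of inputs, and any well-posed causal input law, including one that tries to steer the estimate into the uncontrollable set. A high-probability version is uniform over all input laws. To our knowledge, no such input-independent result was available over $\HH$ or $\CC$.

Two design results follow under the same assumptions. First, every smooth stabilizing design rule can be applied directly to the running estimate (Theorem~\ref{ThStab}). Second, in continuous time with one input, the adaptive Ackermann controller identifies the plant and tunes to the intended gain (Theorem~\ref{ThAcker}). All three theorems are false over $\RR$ (Proposition~\ref{ProReal}).

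The proof has two parts. The known Bayesian embedding makes the estimate a martingale with rank-one increments. The new part shows that such a martingale cannot reach an uncontrollable pair. Over $\CC$, a holomorphic determinant settles this in a few lines (Remark~\ref{RemComplex}). Over $\HH$ that argument fails. We instead follow a moving zero of the Hautus pencil and build a barrier adapted to its multiplicity.

Sections~II and~III introduce the algebra and the estimator. Section~IV constructs the barriers, and Section~V proves the main theorem. Sections~VI and~VII treat adaptive control, Section~VIII gives the real counterexamples, and Section~IX concludes.

\section{Quaternions, Matrices, and Noise}
\paragraph*{Quaternionic matrices}
Columns form a right $\HH$-module, $X^*$ is the conjugate transpose, and $|X|$ is the Frobenius norm. We use the spectral theorem for Hermitian matrices and the identity $\Re\tr(XY)=\Re\tr(YX)$; see \cite{Rodman}. A matrix is \emph{stable} if its right eigenvalues have negative real parts (continuous time) or moduli below one (discrete time).

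\paragraph*{Complex adjoint}
Let $X^\cc$ be obtained from $X$ by the entrywise replacement
\[
q_1+q_2\qj\ \mapsto\ \begin{bmatrix}q_1&q_2\\-\bar q_2&\bar q_1\end{bmatrix},\qquad q_1,q_2\in\CC .
\]
This map is real-linear and multiplicative, and it doubles the rank.

\paragraph*{Controllability}
We identify a pair $A\in\HH^{n\times n}$, $B\in\HH^{n\times m}$ with $\Theta=[A\ B]$. It is controllable if $\cC=[B,AB,\dots,A^{n-1}B]$ has rank $n$. The spans of the leading blocks increase strictly until they stabilize, so higher powers of $A$ add nothing. Hence $(A,B)$ is controllable iff $(A^\cc,B^\cc)$ is. By the Hautus test \cite{Hautus}, this means that
\begin{equation}\label{EqPencil}
M(z)=[\,A^\cc-zI\ \ B^\cc\,]
\end{equation}
has full row rank for every $z\in\CC$.

\paragraph*{Noise}
A quaternionic Gaussian matrix or Brownian motion is \emph{standard} if its real components are independent and standard. \emph{Proper} noise is standard noise multiplied on the left by a fixed quaternionic matrix.

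Let $\cB$ be the standard real basis of $\HH^r$, which has $4r$ elements. For complex rows or columns of even length, define the alternating form $\omega(g,g')=\sum_i(g_{2i-1}g'_{2i}-g_{2i}g'_{2i-1})$. For $\ell,\ell'\in\CC^{1\times2r}$ and $g,g'\in\CC^2$, substituting $1,\qi,\qj,\qk$ in each coordinate gives
\begin{align}
\sum_{h\in\cB}(\ell h^\cc g)(\ell'h^\cc g')&=2\,\omega(\ell,\ell')\,\omega(g,g'),\label{EqBilin}\\
\sum_{h\in\cB}|\ell h^\cc g|^2&=2\,|\ell|^2|g|^2.\label{EqHerm}
\end{align}
Thus \eqref{EqBilin} vanishes if $\ell=\ell'$, and also if $g=g'$. The proof will use both cancellations.

\paragraph*{Notation}
The $e_i$ are canonical basis vectors. The letters $c,C$ denote positive constants that may change between lines.

\section{Quaternionic Systems and Least Squares}
\paragraph*{Plant}
Fix a controllable pair $\Theta_0$, an initial state $x_0$, and $E\in\HH^{n\times r}$ of full column rank. The unknown plant $\Theta$ belongs to the model set
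\[
\cA=\Theta_0+E\,\HH^{r\times(n+m)}.
\]
For $r=n$, this is the set of all pairs. ``Almost every plant'' refers to Lebesgue measure on $\cA$. With $\varphi=\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$, the dynamics are
\begin{align}
x_{t+1}&=\Theta\varphi_t+Ew_{t+1},\label{EqPlantD}\\
\text{or}\qquad dx_t&=\Theta\varphi_t\,dt+E\,dW_t.\label{EqPlantC}
\end{align}
The $w_t$ are independent standard Gaussian vectors, and $W$ is a standard Brownian motion. \emph{In continuous time we always take $r=n$.}

\paragraph*{Estimator}
Let $\hT_0=\Theta_0$ and $P_0=V_0^{-1}>0$. Recursive least squares is given by $P_t=V_t^{-1}$ and
\begin{equation}\label{EqLSD}
\begin{aligned}
\hT_{t+1}&=\hT_t+(x_{t+1}-\hT_t\varphi_t)\varphi_t^*P_{t+1},\\
V_{t+1}&=V_t+\varphi_t\varphi_t^*,
\end{aligned}
\end{equation}
or, in continuous time,
\begin{equation}\label{EqLSC}
d\hT=(dx-\hT\varphi\,dt)\varphi^*P,\qquad dV=\varphi\varphi^*dt .
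\end{equation}
The recursions do not use $E$, and their estimates stay in $\cA$.

\paragraph*{Inputs}
An \emph{admissible input law} gives $u_t$ as a measurable causal function of the observed states. The same function is used for all plants. In continuous time we require a solution on $[0,\tau)$, where $\tau$ is the limit of increasing bounded stopping times $\tau_k$ of the observations, and $|\varphi|$ is bounded by a constant on each $[0,\tau_k]$. A finite lifetime $\tau$ is allowed. In discrete time $\tau=\infty$.

\begin{Ex}[\emph{Input--output models}]\label{ExARX}
The model
\[
y_{t+1}=\sum_{i=1}^d(A_iy_{t+1-i}+B_iu_{t+1-i})+w_{t+1}
\]
has the form \eqref{EqPlantD}. The state consists of $y_t,\dots,y_{t-d+1}$ and $u_{t-1},\dots,u_{t-d+1}$, and $E=[I\ 0]^\T$. The set $\cA$ consists of all such models. Eliminating the shift rows of \eqref{EqPencil} shows that controllability means full row rank of
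\[
\Bigl[\,z^dI-\textstyle\sum_iA_i^\cc z^{d-i}\quad \sum_iB_i^\cc z^{d-i}\,\Bigr]
\]
for all $z\in\CC$, that is, the absence of pole--zero cancellation.
\end{Ex}

Let $\Gamma$ denote a standard Gaussian $r\times(n+m)$ matrix. Following \cite{Sternby,Kumar}, we analyze the estimator by drawing the plant, independently of the noise, as
\begin{equation}\label{EqPrior}
\Theta=\Theta_0+E\,\Gamma P_0^{1/2}.
\end{equation}
This distribution has a positive density on $\cA$. By Fubini's theorem, an almost sure event under \eqref{EqPrior} is almost sure for almost every fixed plant.

For Hermitian $S\ge0$, let $\cov(S)$ be the covariance of $E\Gamma S^{1/2}$, viewed as a real vector. It is linear in $S$, because $\Re\tr(Z^*E\Gamma S^{1/2})$ has variance $\Re\tr(E^*ZSZ^*E)$.

\begin{Def}[\emph{Injection martingale}]
A continuous martingale $Y_t\in\cA$, $0\le t\le T<\infty$, with $Y_0=\Theta_0$ is an \emph{injection martingale} if its quadratic variation matrix has a time density with values in the compact convex set
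\begin{equation}\label{EqCovSet}
\{\cov(S):S\ge0,\ \tr S\le1\}.
\end{equation}
\end{Def}
The basic example is $dY=E\,d\nu\,v^*$, where $\nu$ is a standard Brownian motion in $\HH^r$ and $v_t$ is a predictable unit vector. It injects the output $v^*\varphi$ through a Brownian gain.

\begin{Lem}[\emph{Bayesian embedding}]\label{LemBayes}
Assume \eqref{EqPrior} and fix an admissible input law.
\begin{enumerate}
\item Given the observations up to time $t$, the plant has the law of $\hT_t+E\Gamma P_t^{1/2}$. In continuous time, read $t\wedge\tau_k$ for $t$.
\item The estimates converge as $t\uparrow\tau$. After a possible enlargement of the probability space, all estimates and their limit lie on the path of an injection martingale with $T=\tr P_0$.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $E^\dagger$ be a left inverse of $E$. Multiply the prior density by the Gaussian likelihood, which in continuous time is given by Girsanov's formula \cite{LiptserShiryaev}. The recursions imply
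\[
\hT_tV_t=\Theta_0V_0+\int_0^t dx\,\varphi^*,
\]
with $\sum_{i<t}x_{i+1}\varphi_i^*$ in place of the integral in discrete time. Completing the square gives a posterior density proportional to $\exp(-\frac12|E^\dagger(\Theta-\hT_t)V_t^{1/2}|^2)$. This proves 1).

In continuous time, put $v=P\varphi$ and define the innovation by $E\,d\nu=dx-\hT\varphi\,dt$. By 1), $\nu$ stopped at $\tau_k$ is a martingale for the observations. It has the quadratic variation of stopped Brownian motion. Moreover,
\begin{equation}\label{EqInnov}
d\hT=E\,d\nu\,v^*,\qquad \int_0^tvv^*=P_0-P_t .
\end{equation}
The stopped estimates are therefore bounded in $L^2$, uniformly in $t$ and $k$. They extend to a convergent continuous martingale that is constant after $\tau$.

In discrete time, 1) gives
\begin{equation}\label{EqInnovD}
x_{t+1}-\hT_t\varphi_t=(1+\varphi_t^*P_t\varphi_t)^{1/2}E\xi_{t+1},
\end{equation}
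where $\xi_{t+1}$ is standard Gaussian and independent of the past. With $v_t=(1+\varphi_t^*P_t\varphi_t)^{-1/2}P_t\varphi_t$, we have
\[
\hT_{t+1}-\hT_t=E\xi_{t+1}v_t^*,\qquad v_tv_t^*=P_t-P_{t+1}.
\]
The observations are a causal function of the $\xi_t$. Realize $\xi_{t+1}$ as a Brownian increment $\nu_{t+1}-\nu_t$, and hold $v$ constant between integers. This gives a continuous martingale that satisfies \eqref{EqInnov} at integer times.

In both cases, use $\int|v|^2\le\tr P_0$ as the new time, and keep the process at its limit once this clock is exhausted. The process is constant wherever the clock is constant. The result is thus a continuous martingale \cite[Ch.~V]{RevuzYor}, with $S=vv^*/|v|^2$ or $S=0$.
\end{proof}

\section{Barriers for the Uncontrollable Set}
We first explain why the determinant does not suffice.

\begin{Rem}\label{RemComplex}
Over $\CC$, with circular noise, choose a maximal minor $f$ of $\cC$ with $f(\Theta_0)\ne0$. Since $f$ is holomorphic, $f(Y_t)$ is a conformal local martingale. It is therefore a time-changed planar Brownian motion and never hits zero \cite{GetoorSharpe}. This proves the complex version of Theorem~\ref{ThPolar} below, and hence of Theorem~\ref{ThMain}. The argument does not apply to the complex adjoint of a quaternionic martingale, because \eqref{EqBilin} is not identically zero.
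\end{Rem}

\begin{Ex}\label{ExSphere}
Let
\[
A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}q\\1\end{bmatrix},\quad \cC=\begin{bmatrix}q&-1\\1&q\end{bmatrix}.
\]
With $E=e_1$ and $v=e_3$, the entry $q$ performs a Brownian motion in $\HH$. We have $\det\cC^\cc=|q^2+1|^2$, so controllability fails on the sphere $[\qi]$. This sphere has real codimension two, the borderline case for Brownian motion. The Laplacian of $\log\det\cC^\cc$ at $q=y\qi$, $0<y<1$, equals $-8/(1-y^2)$. Thus the log-determinant has an unbounded drift \emph{toward} the uncontrollable set.
\end{Ex}

For the rest of this section, fix a unit vector $v\in\HH^{n+m}$ and let $d\Theta=E\,d\nu\,v^*$, where $\nu=\sum_{h\in\cB}h\nu_h$. For an It\^o differential $dZ=\sum_h\sigma_h\,d\nu_h+b\,dt$, define its \emph{drift} and \emph{noise} by
\[
\dr(Z)=b,\qquad \ns(Z)=\Bigl(\sum_h|\sigma_h|^2\Bigr)^{1/2}.
\]
If $Z$ is a smooth function of $\Theta$, both are functions of $(\Theta,v)$.

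\begin{Pro}[\emph{Local barriers}]\label{ProBarrier}
There is a countable family of open sets $N\subset\cA$ and continuous functions $U:N\to[-\infty,\infty)$, smooth where finite, with the following properties.
\begin{enumerate}
\item Each $U$ is finite at the controllable pairs in $N$.
\item Every uncontrollable $\Theta\in\cA$ lies in some $N$ with $U(\Theta)=-\infty$.
\item For each $U$ there is a constant $C$ such that, wherever $U$ is finite and for every unit vector $v$,
\begin{equation}\label{EqBarrier}
\dr(U)\ge-C\bigl(1+\ns(U)\bigr).
\end{equation}
\end{enumerate}
\end{Pro}

The construction uses a weighted distance from the origin. For a real function $\psi$ of complex variables, write $\partial\psi(\eta)=\sum_k\psi_k\eta_k$, and let $\Lev(\eta)=\sum_{k,l}\psi_{k\bar l}\,\eta_k\bar\eta_l$ be its Levi form.

\begin{Lem}[\emph{Weighted gauge}]\label{LemGauge}
Fix $\alpha_0,\dots,\alpha_{p-1}>0$. For a nonzero tuple $y=(y_0,\dots,y_{p-1})$ of complex rows, define $\rho>0$ and a norm on tangent vectors by
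\[
\sum_j|y_j|^2\rho^{-2\alpha_j}=1,\qquad |\eta|_y^2=\sum_j|\eta_j|^2\rho^{-2\alpha_j}.
\]
Then $\psi=\log\rho$ is smooth. Its first and second derivatives are bounded in the norm $|\cdot|_y$, and
\begin{equation}\label{EqLevi}
\Lev(\eta)\ge0,\qquad \Lev(\eta)+|\partial\psi(\eta)|^2\ge c\,|\eta|_y^2 .
\end{equation}
All constants are independent of $y$.
\end{Lem}
\begin{proof}
Smoothness follows from the implicit function theorem. For $z\in\CC$, the linear map $y_j\mapsto e^{\alpha_jz}y_j$ adds $\Re z$ to $\psi$ and preserves the norms $|\cdot|_y$. It therefore suffices to work on the sphere $|y|=1$, where the upper bounds follow from compactness.

The holomorphic vector field $X=(\alpha_jy_j)_j$ satisfies $\partial\psi(X)\equiv1/2$. Differentiating in the conjugate variables shows that $X$ lies in the kernel of the Levi form. Near the sphere, $\psi$ is a smooth positive multiple of $|y|^2-1$. Its Levi form is therefore positive definite on $\ker\partial\psi$. The whole space is $\CC X\oplus\ker\partial\psi$, so compactness gives \eqref{EqLevi}.
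\end{proof}

\begin{proof}[Proof of Proposition~\ref{ProBarrier}]
\noindent\emph{Step 1: Reduction to one row.}
Let $\Theta_\circ\in\cA$ be uncontrollable, and let its pencil have rank $k<2n$ at $z_\circ$. Permute rows and columns so that the leading $k\times k$ block $M_{11}$ is invertible there. Write $[M_{11}\ M_{12}]$ for the first $k$ rows and $[m_1\ m_2]$ for the next row. Near $(z_\circ,\Theta_\circ)$, define
\[
L=\begin{bmatrix}-m_1M_{11}^{-1}&1&0\end{bmatrix},\qquad R=\begin{bmatrix}-M_{11}^{-1}M_{12}\\I\end{bmatrix},
\]
and the rows
\[
s=LMR,\qquad \ell=LE^\cc .
\]
Blocks of size zero are omitted. These functions are holomorphic in $z$ and smooth in $\Theta$.

Since $LM=[0\ s]$, any zero of $s$ certifies uncontrollability. At $(z_\circ,\Theta_\circ)$ we have $s=0$. We also have $\ell\ne0$ there. Otherwise $L$ would annihilate the pencil of $\Theta_0$ at $z_\circ$, because the columns of $\Theta_\circ-\Theta_0$ lie in the range of $E$.

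The pencil of $\Theta_\circ$ has full rank at all but finitely many $z$. Hence $s(\cdot,\Theta_\circ)$ vanishes at $z_\circ$ to a finite order $p\ge1$. Choose an entry $se_\iota$ whose order is exactly $p$. On a small product neighborhood $D\times N$ of $(z_\circ,\Theta_\circ)$, the equation
\begin{equation}\label{EqCenter}
\partial_z^{p-1}s(z,\Theta)\,e_\iota=0
\end{equation}
has a unique solution $z=\lambda(\Theta)$, which is smooth in $\Theta$.

From now on, an integer subscript on a function of $z$ denotes its Taylor coefficient at $z=\lambda(\Theta)$. Put
\[
y(\Theta)=(s_0,\dots,s_{p-1}).
\]
Then $y(\Theta_\circ)=0$, while $y\ne0$ at controllable pairs. Shrink $N$ so that $|\ell_0|$ and $|s_pe_\iota|$ are bounded below and all the Taylor coefficients used below are bounded.

\smallskip
\noindent\emph{Step 2: The differential at the moving point.}
Let $G$ be the matrix with leading block $M_{11}^{-1}$ and zeros elsewhere, of the size of $M^\T$. For a variation $\delta M$,
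\[
\delta s=L\,\delta M\,R,\quad \delta L=-L\,\delta M\,G,\quad \delta R=-G\,\delta M\,R .
\]
In the permuted coordinates, $dM=E^\cc d\nu^\cc(v^*)^\cc$. For fixed $z$, It\^o's formula therefore gives $ds=d\Xi\,\gamma$, where
\begin{gather*}
\gamma=(v^*)^\cc R,\qquad d\Xi=\ell\,d\nu^\cc+\zeta\,dt,\\
\zeta=-\sum_{h\in\cB}\ell h^\cc(v^*)^\cc GE^\cc h^\cc .
\end{gather*}
Here $d\Xi$ is a $1\times2$ row and $\gamma$ has two rows. Allowing $z=\lambda(\Theta)$ to move, we obtain
\begin{align}
ds_j={}&\sum_{i\le j}d\Xi_{j-i}\gamma_i+(j+1)s_{j+1}d\lambda\nonumber\\
&+(j+1)\,d\lambda\sum_{i\le j+1}d\Xi_{j+1-i}\gamma_i\nonumber\\
&+\tbinom{j+2}{2}s_{j+2}(d\lambda)^2.\label{EqIto}
\end{align}
Products of differentials are complex-bilinear covariations.

We next separate the part of the noise that merely translates the zero. Define
\[
\mu=-\frac{\gamma_{p-1}e_\iota}{p\,s_pe_\iota}\in\CC^2,\qquad \beta_j=\gamma_j+(j+1)\mu s_{j+1},
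\]
so that $\beta_{p-1}e_\iota=0$. Define two more differentials by
\[
d\varepsilon=d\lambda-d\Xi_0\mu,\qquad dH_j=d\Xi_0\beta_j+\sum_{i<j}d\Xi_{j-i}\gamma_i .
\]
By \eqref{EqBilin}, we have $(d\Xi_0\mu)^2=0$ and
\[
(d\Xi_0\mu)(d\Xi_{j+1-i}\gamma_i)=2\,\omega(\ell_0,\ell_{j+1-i})\,\omega(\mu,\beta_i)\,dt .
\]
Here $\omega(\mu,\cdot)$ acts on each column, and $\omega(\mu,\mu)=0$ allowed us to replace $\gamma_i$ by $\beta_i$. The term with $i=j+1$ vanishes because $\omega(\ell_0,\ell_0)=0$. Thus \eqref{EqIto} becomes
\begin{align}
ds_j={}&dH_j+(j+1)\bigl(s_{j+1}\,d\varepsilon+d\varepsilon\,dH_{j+1}\bigr)\nonumber\\
&+\tbinom{j+2}{2}s_{j+2}(d\varepsilon)^2\nonumber\\
&+2(j+1)\sum_{i\le j}\omega(\ell_0,\ell_{j+1-i})\,\omega(\mu,\beta_i)\,dt.\label{EqTriang}
\end{align}

By \eqref{EqCenter}, entry $\iota$ of \eqref{EqTriang} vanishes for $j=p-1$. Its martingale part, and then its drift, give
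\begin{equation}\label{EqEps}
\begin{aligned}
\ns(\varepsilon)&\le C\sum_{i<p-1}|\gamma_i|,\\
|\dr(\varepsilon)|&\le C\sum_{i<p-1}|\gamma_i|+C\sum_{i<p}|\beta_i| .
\end{aligned}
\end{equation}
All constants are uniform in the unit vector $v$.

\smallskip
\noindent\emph{Step 3: Scaling.}
Apply Lemma~\ref{LemGauge} to $y\ne0$, with
\[
\kappa=1/p,\qquad \alpha_j=2-(j+1)\kappa .
\]
Then $2>\alpha_0>\dots>\alpha_{p-1}=1$. Shrinking $N$ makes $\rho\le1$ as small as we wish. Set
\[
a^2=\sum_{j<p}|\beta_j|^2\rho^{-2\alpha_j},\qquad \theta=1+\rho^\kappa a\le1+a .
\]
We have $|s_j|\le\rho^{\alpha_j}$ for $j<p$. Hence, for $i<j<p$,
\[
|\gamma_i|\le a\rho^{\alpha_i}+C\rho^{\alpha_{i+1}}\le C\theta\rho^{\alpha_j}.
\]
By \eqref{EqEps}, it follows that $\ns(\varepsilon)\le C\theta\rho$ and $|\dr(\varepsilon)|\le C(1+a)\rho$.

Consider the terms of \eqref{EqTriang} that contain $d\varepsilon$. For $j=p-1$, we have $\rho=\rho^{\alpha_j}$, and $s_p$ and $\ns(H_p)$ are bounded. For $j<p-1$, we have
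\[
|s_{j+1}|\le\rho,\quad \ns(H_{j+1})\le C(1+a)\rho,\quad \rho^2\le\rho^{\alpha_j}.
\]
In both cases, these terms have noise at most $C\theta\rho^{\alpha_j}$ and drift at most $C\theta(1+a)\rho^{\alpha_j}$. The same bounds hold for all the other terms except $\ell_0\,d\nu^\cc\beta_j$. Therefore
\begin{equation}\label{EqDy}
dy=\sum_{h\in\cB}(\eta_h+\eta_h')\,d\nu_h+b\,dt,
\end{equation}
where $\eta_h=(\ell_0h^\cc\beta_j)_{j<p}$ and
\[
|\eta_h'|_y\le C\theta,\qquad |b|_y\le C\theta(1+a).
\]
All entries of $\eta_h$ share the row $\ell_0$. So \eqref{EqBilin} and \eqref{EqHerm} give
\begin{equation}\label{EqConf}
\sum_h\eta_h\otimes\eta_h=0,\qquad \sum_h|\eta_h|_y^2=2|\ell_0|^2a^2,
\end{equation}
where the tensor product is over $\CC$.

\smallskip
\noindent\emph{Step 4: The barrier.}
Put $\Lambda=\sum_h\Lev(\eta_h)\ge0$ and $g=\ns(\psi)$. The real derivatives of $\psi$ are
\begin{align*}
D\psi[\eta]&=2\Re\partial\psi(\eta),\\
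\tfrac12D^2\psi[\eta,\eta]&=\Lev(\eta)+\Re\textstyle\sum_{k,l}\psi_{kl}\eta_k\eta_l .
\end{align*}
By \eqref{EqConf}, the complex-bilinear terms cancel on summing over $\eta_h$. Thus \eqref{EqDy} yields
\begin{align*}
\dr(\psi)&\ge\Lambda-C\theta(1+a),\\
g&\ge\Bigl(2\sum_h|\partial\psi(\eta_h)|^2\Bigr)^{1/2}-C\theta .
\end{align*}
Together with \eqref{EqLevi} and \eqref{EqConf}, the second inequality gives $a\le C(\sqrt\Lambda+g+1+\rho^\kappa a)$. For small $\rho$, the last term can be absorbed on the left. Since $\theta(1+a)\le1+2a+\rho^\kappa a^2$, we get
\begin{align*}
\dr(\psi)&\ge(1-C\rho^\kappa)\Lambda-C\sqrt\Lambda-C\rho^\kappa g^2-C(1+g)\\
&\ge-C\rho^\kappa g^2-C(1+g).
\end{align*}
Now define
\[
U=\psi+e^{\kappa\psi/2}=\log\rho+\rho^{\kappa/2},
\]
with $U=-\infty$ where $y=0$. Its first derivative with respect to $\psi$ lies in $[1,2]$, and its second derivative is $\kappa^2\rho^{\kappa/2}/4$. Hence $\ns(U)\ge g$ and
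\[
\dr(U)\ge\bigl(\tfrac18\kappa^2\rho^{\kappa/2}-C\rho^\kappa\bigr)g^2-C(1+g).
\]
The coefficient of $g^2$ is nonnegative for small $\rho$. This proves 1) and 3).

\smallskip
\noindent\emph{Step 5: Countability.}
There are countably many choices of the permutations, $k$, $p$, and $\iota$. For each choice, consider the set of points $(z_\circ,\Theta_\circ)$ to which it applies. Countably many of the neighborhoods $D\times N$ constructed for that choice cover this set. If a point $(z,\Theta)$ of the set lies in such a neighborhood, uniqueness in \eqref{EqCenter} forces $z=\lambda(\Theta)$. Then $y(\Theta)=0$, which proves 2).
\end{proof}

\section{Controllability of the Estimated Model}
\begin{The}[\emph{Least squares preserves controllability}]\label{ThMain}
Consider \eqref{EqPlantD} with \eqref{EqLSD}, or \eqref{EqPlantC} with \eqref{EqLSC} and $E$ invertible. Let $\Theta_0$ be controllable and $P_0>0$.
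\begin{enumerate}
\item Fix any admissible input law. For almost every plant $\Theta\in\cA$, with probability one, the estimates converge as $t\uparrow\tau$, and all estimates and their limit are controllable.
\item For each $\delta>0$, there is a compact set $\mathcal K$ of controllable pairs, depending only on $\Theta_0$, $E$, $\tr P_0$, and $\delta$, with the following property. If the plant is drawn from \eqref{EqPrior}, then under every admissible input law,
\[
\Pr\{\hT_t\in\mathcal K\ \text{for all }t<\tau\}\ge1-\delta .
\]
\end{enumerate}
\end{The}

\begin{Rem}
In discrete time, the substance of 1) is the assertion about the limit. Avoiding a singularity at each finite time is much easier; compare \cite[App.~B]{LiuSTR}. The exceptional set of plants may depend on the input law. It cannot be omitted, since consistent estimation of an uncontrollable plant gives an uncontrollable limit.
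\end{Rem}

The theorem rests on the following statement about martingales.

\begin{The}[\emph{Injection martingales stay controllable}]\label{ThPolar}
An injection martingale started at a controllable pair is, with probability one, controllable at every $t\in[0,T]$.
\end{The}
\begin{proof}
Fix a barrier $(N,U)$ and a rational time $t_0$. On the event that $Y_{t_0}\in N$ and $U(Y_{t_0})$ is finite, follow $Y$ until it leaves the open set $\{\Theta\in N:U>-\infty\}$ or time $T$ is reached.

Each $S$ in \eqref{EqCovSet} has the form $\sum_i\pi_iv_iv_i^*$, with unit vectors $v_i$, weights $\pi_i\ge0$, and $\sum_i\pi_i\le1$. The drift and the squared noise of $U(Y)$ are linear in $S$. By the Cauchy--Schwarz inequality, \eqref{EqBarrier} therefore holds along $Y$. Let $Z$ be the local martingale part of $U(Y)$ after $t_0$. Integration gives
\[
U(Y_t)\ge U(Y_{t_0})-CT+Z_t-C\sqrt{T\langle Z\rangle_t}.
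\]
The process $Z$ is a Brownian motion run with the clock $\langle Z\rangle$ \cite[Ch.~V]{RevuzYor}. If the clock stays bounded, so does the right side. If the clock diverges, the law of the iterated logarithm shows that the right side has upper limit $+\infty$. So, almost surely, $U(Y_t)$ does not tend to $-\infty$ at the end of the interval.

Suppose a path meets the closed set of uncontrollable pairs, first at time $t_1>0$. By Proposition~\ref{ProBarrier}, there are a barrier $(N,U)$ and a rational $t_0<t_1$ such that $U(Y_t)$ is defined and finite on $[t_0,t_1)$ and tends to $-\infty$. Such paths belong to a countable union of null events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThMain}]
Part 1) follows from Lemma~\ref{LemBayes}, Theorem~\ref{ThPolar}, and Fubini's theorem.

For 2), consider all injection martingales with $T=\tr P_0$. Their laws form a weakly compact set, by the following standard argument. The pairs $(Y,\langle Y\rangle)$ are tight, since $\EE|Y_t-Y_{t'}|^4\le C|t-t'|^2$ and $\langle Y\rangle$ is uniformly Lipschitz. By uniform integrability, the martingale properties of $Y$ and $Y\otimes_\RR Y-\langle Y\rangle$ pass to weak limits. The difference quotients of $\langle Y\rangle$ remain in the compact convex set \eqref{EqCovSet}.

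Suppose that, for every $j$, some injection martingale comes within $1/j$ of the uncontrollable set with probability at least $\delta/2$. These events are closed and decreasing in $j$. A weak limit then meets the uncontrollable set with probability at least $\delta/2$, contrary to Theorem~\ref{ThPolar}. Hence one distance $1/j$ works for all injection martingales. Doob's inequality gives a common bound on $\sup_t|Y_t|$ outside probability $\delta/2$. These two bounds define $\mathcal K$.
\end{proof}

\section{Control Problem: Adaptive State Feedback}
\begin{Def}[\emph{Design rule}]
A \emph{design rule} is a smooth map $\Theta\mapsto K(\Theta)\in\HH^{m\times n}$, defined on the controllable pairs, such that $A-BK(\Theta)$ is stable.
\end{Def}
One example, for any $m$, is the linear-quadratic gain with identity weights for the underlying real system. By uniqueness, it commutes with right multiplication by unit quaternions, so it is a quaternionic matrix.

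\begin{Problem}[\emph{Certainty equivalence over $\HH$}]
Apply
\begin{equation}\label{EqCE}
u_t=-K(\hT_t)\,x_t
\end{equation}
with the unmodified least-squares estimate. Determine whether the loop is defined for all time, whether it is stable, and whether its gain tends to $K(\Theta)$.
\end{Problem}

\begin{The}[\emph{Stability under any design rule}]\label{ThStab}
In the setting of Theorem~\ref{ThMain}, fix a design rule. For almost every plant, with probability one, the loop \eqref{EqCE} is defined for all time, its gain converges to a limit $K_\infty$, and the time averages of $|x|^2+|u|^2$ are bounded. In continuous time, moreover,
\begin{equation}\label{EqTune}
F:=\hat A_\infty-\hat B_\infty K_\infty=A-BK_\infty
\end{equation}
is stable, and $t^{-1}\int_0^txx^*$ converges to the solution $X>0$ of
\begin{equation}\label{EqLyap}
FX+XF^*+4EE^*=0 .
\end{equation}
\end{The}
\begin{proof}
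We work under \eqref{EqPrior}. Constants may depend on the sample path.

\noindent\emph{Step 1: Global existence.}
In discrete time, set $u_t=0$ at uncontrollable estimates. By Theorem~\ref{ThMain}, this convention is never used.

In continuous time, $(x,\hT,P)$ solves an equation with locally Lipschitz coefficients on the open set where $\hT$ is controllable and $P>0$. Let $\tau$ be its lifetime. Exit times from an exhausting sequence of compact sets, truncated at $k$, show that the input law is admissible. By Theorem~\ref{ThMain}, the estimates stay in a compact set of controllable pairs, so the gain is bounded. If $\tau$ were finite, Gronwall's inequality would bound $x$, and hence $V$, on $[0,\tau)$. The solution would then stay in a compact subset of its domain, which is impossible. Thus $\tau=\infty$, and the innovation $\nu$ is a Brownian motion.

In both cases, $K(\hT_t)\to K_\infty=K(\hT_\infty)$. The matrices $F_t=\hat A_t-\hat B_tK(\hT_t)$ converge to the stable matrix $F=\hat A_\infty-\hat B_\infty K_\infty$.

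\smallskip
\noindent\emph{Step 2: Discrete time.}
We have
\[
\varphi_t^*P_t\varphi_t=\varphi_t^*P_{t+1}\varphi_t+|v_t^*\varphi_t|^2\le1+|v_t|^2|\varphi_t|^2 .
\]
The sum $\sum_t|v_t|^2|\xi_{t+1}|^2$ has finite mean, so its terms tend to zero. Hence \eqref{EqInnovD} gives
\[
|x_{t+1}-Fx_t|\le C|\xi_{t+1}|+o(1)|x_t| .
\]
Use a norm in which $F$ is a strict contraction. The law of large numbers for $|\xi_t|^2$ then gives $\sum_{i\le t}|x_i|^2=O(t)$.

\smallskip
\noindent\emph{Step 3: Continuous time.}
Here $dx=F_tx\,dt+E\,d\nu$. Let $d\chi=-\chi\,dt+E\,d\nu$ with $\chi_0=0$. This Ornstein--Uhlenbeck process satisfies $\int_0^t|\chi|^2=O(t)$ and $|\chi_t|^2=o(t)$. The difference $x-\chi$ solves the ordinary differential equation
\[
\tfrac{d}{dt}(x-\chi)=F_t(x-\chi)+(F_t+I)\chi .
\]
Its homogeneous part is exponentially stable because $F_t\to F$. Thus $x$ satisfies the same two bounds as $\chi$.

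By It\^o's formula, $xx^*$ has drift $F_txx^*+xx^*F_t^*+4EE^*$. Its martingale part has quadratic variation $O(t)$ and is therefore $o(t)$. Dividing by $t$ shows that $t^{-1}\int_0^txx^*$ tends to the unique solution $X$ of \eqref{EqLyap}. It is positive definite because $E$ is invertible. Consequently,
\begin{equation}\label{EqInfo}
V_t/t\to JXJ^*,\qquad J=\begin{bmatrix}I\\-K_\infty\end{bmatrix}.
\end{equation}
By Lemma~\ref{LemBayes}, $|E^{-1}(\Theta-\hT_t)V_t^{1/2}|^2$ has the constant mean $4n(n+m)$. Divide by $t$ and apply Fatou's lemma. This gives $(\Theta-\hT_\infty)J=0$, which is \eqref{EqTune}.
\end{proof}

\section{Adaptive Quaternionic Ackermann Formula}
Let $m=1$, and let time be continuous. Choose
\[
a_d(\lambda)=d_0+\dots+d_{n-1}\lambda^{n-1}+\lambda^n\in\HH[\lambda]
\]
whose right zeros have negative real parts, and put $d_n=1$. By \cite[Thms.~1 and~5]{SebekPole}, a controllable pair has a unique gain whose closed-loop companion polynomial is $a_d$. The closed-loop right spectrum consists of the classes of the right zeros of $a_d$.

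The rows of the companion transformation are $e_n^\T\cC^{-1}A^k$ for $0\le k<n$. Coefficient matching therefore gives
\begin{equation}\label{EqAcker}
K(\Theta)=\sum_{k=0}^nd_k\,e_n^\T\cC^{-1}A^k ,
\end{equation}
which is a design rule. For real $d_k$, it is the Ackermann formula of \cite[Thm.~6]{SebekPole}. With the coefficients kept on the far left, it also covers nonreal targets.

\begin{Rem}
Equation \eqref{EqTune} already gives the desired limiting spectrum. Over $\RR$, the spectrum determines a single-input gain, a fact used in adaptive control by Polderman \cite{Polderman}. Over $\HH$ it does not. For $A=0$ and $B=1$, every $K\in[1+\qi]$ assigns the class $[-1+\qi]$. Convergence to the intended gain thus needs a further argument.
\end{Rem}

\begin{The}[\emph{Self-tuning Ackermann controller}]\label{ThAcker}
Consider \eqref{EqPlantC}, \eqref{EqLSC}, \eqref{EqCE}, and \eqref{EqAcker}, with $m=1$, $E$ invertible, $\Theta_0$ controllable, $P_0>0$, and $a_d$ stable. For almost every plant, with probability one, the conclusions of Theorem~\ref{ThStab} hold and
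\[
\hT_t\to\Theta,\qquad K(\hT_t)\to K(\Theta).
\]
\end{The}
\begin{proof}
Work under \eqref{EqPrior}, and let $P_\infty$ be the decreasing limit of $P_t$. As in \cite{RootzenSternby}, it suffices to prove $P_\infty=0$, since
\[
\EE|E^{-1}(\Theta-\hT_t)|^2=4n\,\EE\tr P_t .
\]
We use a superefficiency argument on the event $\Omega_0=\{P_\infty\ne0\}$.

\noindent\emph{Step 1: A very accurate estimate of the gain.}
On $\Omega_0$, take a nonzero vector $v$ in the range of $P_\infty^{1/2}$. Since $P_\infty^{1/2}V_tP_\infty^{1/2}\le I$, the quantity $v^*V_tv$ is bounded. Thus $\int_0^\infty|v^*\varphi|^2<\infty$, and \eqref{EqInfo} gives $v^*J=0$. As $m=1$, the row $v^*$ is a nonzero left multiple of $[K_\infty\ 1]$. Hence $\tilde u=u+K_\infty x$ is square integrable.

Define the observable quantities
\[
\bar K_t=-\Bigl(\int_0^tux^*\Bigr)\Bigl(\int_0^txx^*\Bigr)^{-1},\qquad \bar J_t=\begin{bmatrix}I\\-\bar K_t\end{bmatrix},
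\]
with $\bar K_t=0$ if the inverse does not exist. The Cauchy--Schwarz inequality, applied to the tail of the integral, gives $\int_0^t\tilde ux^*=o(\sqrt t)$. Since $X>0$, it follows that $\bar K_t-K_\infty=o(t^{-1/2})$ on $\Omega_0$.

By \eqref{EqTune}, $\Theta J=F$ is similar to the companion matrix of $a_d$. Its trace has real part $-\Re d_{n-1}$. Therefore, on $\Omega_0$,
\[
Z_t:=\Re\tr(\Theta\bar J_t)+\Re d_{n-1}=o(t^{-1/2}).
\]

\noindent\emph{Step 2: The data cannot be that accurate.}
Given the observations up to time $t$, Lemma~\ref{LemBayes} shows that $Z_t$ is Gaussian with variance
\[
\sigma_t^2=|P_t^{1/2}\bar J_tE|^2\ge|E|^2/\tr V_t .
\]
Hence $\Pr\{|Z_t|\le\delta\sigma_t\}\le\delta$ for all $t$ and all $\delta>0$. But $\tr V_t=O(t)$, so $Z_t/\sigma_t\to0$ on $\Omega_0$. Fatou's lemma gives $\Pr(\Omega_0)\le\delta$. As $\delta$ is arbitrary, $\Omega_0$ is a null event.
\end{proof}

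The exceptional set can be moved from the plant to the remaining data. This covers, for example, real pairs $(A,B)$ driven by quaternionic signals.

\begin{Cor}[\emph{Every controllable plant}]
Fix a stable $a_d$ and any controllable single-input plant. The conclusions of Theorem~\ref{ThAcker} hold with probability one for Lebesgue-almost every $(x_0,\Theta_0,P_0,E)$ with $P_0>0$.
\end{Cor}
\begin{proof}
By Theorem~\ref{ThAcker} and Fubini's theorem, at least one controllable plant has this property. Consider the change of variables $x'=Tx$, $u'=u+Hx$, with $T$ invertible, and write $\varphi'=G\varphi$. It maps $\Theta$ to $T\Theta G^{-1}$, and it maps the remaining data to
\[
\bigl(Tx_0,\ T\Theta_0G^{-1},\ (G^*)^{-1}P_0G^{-1},\ TE\bigr).
\]
The estimator \eqref{EqLSC} is preserved. The control law is also preserved, because the closed-loop pair changes by a similarity and keeps its companion polynomial. The map on the data is linear and invertible, so it preserves null sets. Finally, the companion form shows that every controllable single-input pair can be transformed in this way into the chain of integrators. The property therefore passes to all such pairs.
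\end{proof}

\section{Failure over the Reals}
\begin{Pro}[\emph{Real counterexamples}]\label{ProReal}
Replace $\HH$ by $\RR$ throughout, and let $0<\delta<1$.
\begin{enumerate}
\item In continuous time with $m=1$, fix any order $n$, any plant, any invertible $E$, and any stable $a_d$. There is a nonempty open set of data $(x_0,\Theta_0,P_0)$, with $\Theta_0$ controllable, on which the adaptive Ackermann controller fails with probability at least $1-\delta$: the estimate reaches an uncontrollable pair in finite time, and the gain blows up.
\item In discrete time with $n=m=E=1$, there are a controllable $\Theta_0$ and an admissible input law for which the limit estimate is uncontrollable with probability at least $1-\delta$ under \eqref{EqPrior}.
\end{enumerate}
\end{Pro}
Part 2) is a simple instance of the phenomenon found in \cite{Campi}.
\begin{proof}
1) Write $K=k/f$, where $f=\det\cC$ and the row $k$ are polynomials in $\hT$. Put $\tilde\varphi=f\varphi=\left[\begin{smallmatrix}fx\\-kx\end{smallmatrix}\right]$, and change time by $dt=f^2ds$. With a new Brownian motion $\tilde W$, the loop becomes
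\begin{align*}
dx&=f\,(\Theta\tilde\varphi\,ds+E\,d\tilde W),\\
d\hT&=\bigl((\Theta-\hT)\tilde\varphi\,ds+E\,d\tilde W\bigr)\tilde\varphi^\T P,\\
dP&=-P\tilde\varphi\tilde\varphi^\T P\,ds .
\end{align*}
Its coefficients are polynomial, so it extends across $f=0$.

For $\hat A=\operatorname{diag}(1,\dots,n)$, the function $f$ is a nonzero multiple of $\prod_i\hat b_i$, and
\[
Ke_1=\frac{a_d(1)}{\hat b_1\prod_{j>1}(1-j)}.
\]
Take $\hat B=[0,1,\dots,1]^\T$, $x=e_1$, and $P=I$. At this point $f=0$, while $kx\ne0$ because $a_d(1)\ne0$. The martingale part of $df$ is then a nonzero multiple of $e_1^\T E\,d\tilde W$.

On a small neighborhood of this point, the coefficients are bounded, and both $|k|$ and the variance rate of $f$ are bounded below. Choose $s_0>0$ so that solutions starting close to the point leave the neighborhood before $s_0$ with probability at most $\delta/2$. Until exit, $f$ is a time-changed Brownian motion with bounded drift. The probability that it avoids zero up to $s_0$ without exit therefore tends to zero as $f(\Theta_0)\to0$. At the first zero of $f$, the original time $\int f^2ds$ is finite, and $|K|=|k|/|f|\to\infty$.

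2) The proof of Lemma~\ref{LemBayes} also works over $\RR$. With $\sigma_t=e_2^\T v_t$ and $p_t=(P_t)_{22}$, it gives
\[
\hat b_{t+1}=\hat b_t+\sigma_t\xi_{t+1},\qquad p_{t+1}=p_t-\sigma_t^2 .
\]
As $u_t\to\pm\infty$, we have $\sigma_t\to\pm\sqrt{p_t}$, so the input can produce every intermediate value. Fix a small $c>0$ with $\EE\log|1+c\xi_1|<0$. Choose $u_t$ so that $\sigma_t=c\hat b_t$ whenever $c^2\hat b_t^2<p_t$, and put $u_t=0$ otherwise.

The products $\Pi_t=\prod_{i=1}^t(1+c\xi_i)$ decay exponentially. On the event $c^2\hat b_0^2\sum_{t\ge0}\Pi_t^2<p_0$, the first choice is always available, and $\hat b_t=\hat b_0\Pi_t\to0$. The probability of this event tends to one as $\hat b_0\to0$.
\end{proof}

\section{Conclusion}
Under proper Gaussian noise, quaternionic least squares started at a controllable model remains controllable, even in the limit. This holds almost surely for each admissible input law and almost every plant. Smooth stabilizing designs can therefore be applied directly to the running estimate. In continuous time with one input, the Ackermann controller also identifies the plant. The corresponding real statements are false.

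The results assume a correct model order and the time-invariant Gaussian model of Section~III. Open directions include non-Gaussian or improper noise, forgetting factors, and explicit bounds on the compact set in Theorem~\ref{ThMain}.

\begin{thebibliography}{00}

\bibitem{Campi}
M.~C. Campi, ``The problem of pole-zero cancellation in transfer function identification and application to adaptive stabilization,'' \emph{Automatica}, vol.~32, no.~6, pp.~849--857, 1996.

\bibitem{DuncanGuo}
T.~E. Duncan, L.~Guo, and B.~Pasik-Duncan, ``Adaptive continuous-time linear quadratic Gaussian control,'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~9, pp.~1653--1662, 1999.

\bibitem{GetoorSharpe}
R.~K. Getoor and M.~J. Sharpe, ``Conformal martingales,'' \emph{Invent. Math.}, vol.~16, pp.~271--308, 1972.

\bibitem{Guo}
L.~Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~1, pp.~79--89, 1996.

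\bibitem{Hautus}
M.~L.~J. Hautus, ``Controllability and observability conditions of linear autonomous systems,'' \emph{Indag. Math.}, vol.~31, pp.~443--448, 1969.

\bibitem{Jiang}
B.~X. Jiang, Y.~Liu, K.~I. Kou, and Z.~Wang, ``Controllability and observability of linear quaternion-valued systems,'' \emph{Acta Math. Sin. (Engl. Ser.)}, vol.~36, no.~11, pp.~1299--1314, 2020.

\bibitem{Kumar}
P.~R. Kumar, ``Convergence of adaptive control schemes using least-squares parameter estimates,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~4, pp.~416--424, 1990.

\bibitem{LiptserShiryaev}
R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd~ed. Berlin, Germany: Springer, 2001.

\bibitem{LiuZhao}
N.~Liu, C.~Zhao, S.~Tan, and J.~L\"u, ``Optimal adaptive control of linear stochastic systems with quadratic cost function,'' arXiv:2409.09250, 2024.

\bibitem{LiuSTR}
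Z.~Liu, ``Control and identification in least-squares self-tuning regulation with unknown input gain,'' arXiv:2609.11831, 2026.

\bibitem{LozanoZhao}
R.~Lozano and X.-H. Zhao, ``Adaptive pole placement without excitation probing signals,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~1, pp.~47--58, 1994.

\bibitem{PereiraVettori}
R.~Pereira and P.~Vettori, ``Stability of quaternionic linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~3, pp.~518--523, 2006.

\bibitem{Polderman}
J.~W. Polderman, ``A state space approach to the problem of adaptive pole assignment,'' \emph{Math. Control Signals Syst.}, vol.~2, pp.~71--94, 1989.

\bibitem{PrandiniCampi}
M.~Prandini and M.~C. Campi, ``A new recursive identification algorithm for singularity free adaptive control,'' \emph{Syst. Control Lett.}, vol.~34, pp.~177--183, 1998.

\bibitem{RevuzYor}
D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd~ed. Berlin, Germany: Springer, 1999.

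\bibitem{Rodman}
L.~Rodman, \emph{Topics in Quaternion Linear Algebra}. Princeton, NJ, USA: Princeton Univ. Press, 2014.

\bibitem{RootzenSternby}
H.~Rootz\'en and J.~Sternby, ``Consistency in least-squares estimation: A Bayesian approach,'' \emph{Automatica}, vol.~20, no.~4, pp.~471--475, 1984.

\bibitem{SebekPoly}
M.~Sebek, ``Exploring noncommutative polynomial equation methods for discrete-time quaternionic control,'' arXiv:2506.08034, 2025.

\bibitem{SebekObs}
M.~Sebek, ``Observer design over hypercomplex quaternions,'' arXiv:2510.15598, 2025.

\bibitem{SebekPole}
M.~Sebek, ``Quaternionic pole placement via companion forms and the Ackermann formula,'' \emph{IEEE Trans. Autom. Control}, early access, 2026, DOI: 10.1109/TAC.2026.3702917; arXiv:2509.21425.

\bibitem{Sternby}
J.~Sternby, ``On consistency for the method of least squares using martingale theory,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~3, pp.~346--352, 1977.

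\bibitem{TookMandic}
C.~Cheong Took and D.~P. Mandic, ``The quaternion LMS algorithm for adaptive filtering of hypercomplex processes,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~4, pp.~1316--1327, 2009.

\end{thebibliography}
\end{document}
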